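# Approximating Metric and $\ell_2^2$ Quadratic Assignment for Flows with Few Large Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum quadratic assignment with symmetric nonnegative flows, nonnegative placement costs and forbidden placements. Let $N$ be the flow matrix normalized by its degrees. Suppose that at most $r$ eigenvalues of $N$ lie outside $[-\sigma,\tau]$, where $0\le\sigma\le1$ and $0\le\tau<1$. For $\ell_2^2$ distances in any dimension, which include Euclidean, $\ell_1$ and tree metrics, we achieve the ratio $(1+\epsilon)(1+\sigma)/(1-\tau)$ in deterministic time $n^{\mathrm{poly}(r/\epsilon)}$. For $\sigma=0$ this ratio is optimal under the Unique Games Conjecture. For these distances we obtain a polynomial time approximation scheme (PTAS) whenever the flow matrix has bounded rank, is everywhere dense, or is itself a metric. For arbitrary metric distances we achieve the ratio $2t+1+\epsilon$ in polynomial time whenever $t$ and $\operatorname{tr}N^{2t}$ are bounded. For $t=1$ the ratio 3 is optimal under the Exponential Time Hypothesis.

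## 1 Introduction

**Problem statement and motivation.** In the quadratic assignment problem of Koopmans and Beckmann [15], a set $U$ of $n$ facilities must be placed on a set $V$ of $n$ locations. The input consists of a symmetric nonnegative *flow* matrix $W$ on $U$, a distance function $\delta$ on $V$, a set $E\subseteq U\times V$ of allowed placements, and costs $c_e\ge0$ for $e\in E$. An *assignment* $\pi$ is a perfect matching in $E$, and we assume that one exists. The objective is to minimize

$$\mathrm{cost}(\pi)=\sum_{e\in\pi}c_e+\frac12\sum_{u,v\in U}W_{uv}\,\delta(\pi u,\pi v).$$

If $W$ consists of $k$ disjoint all-ones blocks, this is min-sum $k$-clustering with given cluster sizes. Fernandez de la Vega, Karpinski, Kenyon and Rabani [8] gave PTASs for min-sum $k$-clustering with fixed $k$, for metrics and for $\ell_2^2$, and suggested that related problems should admit similar results. In contrast, general quadratic assignment has no constant factor approximation unless P = NP [21], even for points on a line [20]. We ask which property of $k$ disjoint blocks makes the difference. For $\ell_2^2$ distances it turns out that their spectrum alone is enough.

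Let $w_u=\sum_vW_{uv}$ and $N_{uv}=W_{uv}/\sqrt{w_uw_v}$, with $0/0=0$. The eigenvalues of $N$ lie in $[-1,1]$. For integers $t\ge1$ put $\rho_t=\operatorname{tr}N^{2t}$. For $k$ blocks, $\rho_t=k$.

**Our results.** An *$\ell_2^2$ instance* is one whose locations can be represented by vectors with $\delta(x,y)=\|x-y\|^2$. Euclidean, $\ell_1$, tree and uniform metrics all have such representations, and one can be computed from $\delta$. Distinct locations may coincide.

For $\ell_2^2$ instances in which at most $r$ eigenvalues of $N$ lie outside $[-\sigma,\tau]$, with $0\le\sigma\le1$ and $0\le\tau<1$, we obtain the ratio

$$(1+\epsilon)\,\frac{1+\sigma}{1-\tau}$$

in time $n^{\mathrm{poly}(r/\epsilon)}$ (Theorem 7). If we know only that at most $r$ eigenvalues exceed $\tau$, the ratio is $(1+\epsilon)/(1-\sqrt\tau)$. There is no additive error, the output is exactly feasible, and the flow graph may be sparse. Special cases are minimum linear arrangement, minimum bisection, minimum cut into any number of parts of prescribed sizes, and metric labeling with an $\ell_1$ metric.

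In particular, $\ell_2^2$ instances have a PTAS when $\rho_1$ is bounded. This covers flows of bounded rank, everywhere dense flows, and flows that are metrics (Corollary 8 and Fact 9).

For arbitrary metrics we obtain the ratio $(1+\epsilon)(2t+1)$ in time $n^{(\rho_t/\epsilon)^{O(t)}}$ (Theorem 15). We also obtain a PTAS if $W$ has entries in $[0,1]$, bounded rank and bounded $\sum_u1/w_u$ (Theorem 16). Thus both min-sum PTASs of [8] are special cases, apart from their running times.

Two of the ratios are optimal in polynomial time. Under the Unique Games Conjecture, $1/(1-\tau)$ cannot be improved for $\sigma=0$ and any $\tau\in(0,1)$ (Theorem 17). Under the Exponential Time Hypothesis (ETH), the ratio 3 for metrics cannot be improved even for $\rho_1=2$ (Theorem 18). Both lower bounds use forbidden placements.

**Related work.** Arora, Frieze and Kaplan [1] approximate quadratic assignment with bounded coefficients to within an additive $\epsilon n^2$, in quasi-polynomial time. The time becomes polynomial for low-dimensional distances [10] and for bounded VC dimension [5]. Such guarantees give no ratio when the optimum is much smaller than $n^2$ times the largest coefficient.

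PTASs were known for individual problems, including everywhere dense bisection [2], dense linear arrangement [1], metric bisection and partitioning [7], and weighted metric clustering [3]. For min-sum clustering itself, Karthik, Lee, Rabani, Schwiegelshohn and Zhou [12, 13] give schemes much faster than ours.

The closest spectral results are the following. Let $\lambda$ be the smaller of 1 and the $(r+1)$st smallest eigenvalue of $I-N$. Guruswami and Sinop [11] obtain the ratio $(1+\epsilon)/\lambda$ for bisection and for partitioning into a fixed number of parts, but the part sizes may be off by about $\sqrt n$. Tamaki and Yoshida [22] obtain roughly $1+2/\lambda$ for linear arrangement, plus an additive term. Our ratio is $(1+\epsilon)(1+\sqrt{1-\lambda})/\lambda$ for every $\ell_2^2$ instance. At the price of a larger exponent, this improves the ratio of [22] and removes its additive term. It loses a factor $1+\sqrt{1-\lambda}$ against [11], but meets the sizes exactly, for any number of parts.

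**Notations.** For numbers or vectors $g_e$ indexed by $E$, we write $g(\pi)=\sum_{e\in\pi}g_e$. A function of this form plus a constant is *affine*. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ is the operator norm. We assume $W\ne0$, so that $\rho_t\ge1$, and $0<\epsilon\le1/2$.

All algorithms are deterministic. To *guess* an object is to try every possibility and keep the best result. We count real arithmetic operations and treat square roots and spectral decompositions as exact. For rational data, polynomially many bits of precision suffice, since the estimates below have additive slack.

Let $\pi^*$ be an optimal assignment, of cost OPT, and suppose that we aim at the ratio $(1+\epsilon)\alpha$. Every cost is a sum of at most $2n^2$ numbers of the form $c_e$ or $W_{uv}\delta(x,y)/2$. So if $\mathrm{OPT}>0$, we can guess a common scaling of $c$ and $\delta$ for which $1/2\le\alpha\,\mathrm{OPT}\le1$. If $\mathrm{OPT}=0$, we scale all positive numbers of this form to be at least 1. In both cases *it suffices to reach cost $\alpha\,\mathrm{OPT}+O(\epsilon)$ under the assumption $\alpha\,\mathrm{OPT}\le1$.*

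**Comments.** For $\ell_2^2$ clustering, guessing the cluster means leaves a linear assignment problem [8]. Negative eigenvalues leave a convex problem over perfect matchings, in unbounded dimension. The algebraic method for multiple objectives [19] applies only to a fixed number of linear functions.

Theorem 2 overcomes this difficulty. It takes Frank–Wolfe steps [9] along short parts of alternating cycles, which are cut up as in [1]. The key point is that when a step cannot be completed cheaply to a perfect matching, ball growing [16] finds a balanced cut that the optimum crosses a bounded number of times. The other main ingredient is Lemma 10, which replaces the cluster representatives of [8] when there are no clusters.

Our exponents are large. We do not know the optimal ratios for $\sigma>0$ or for $t>1$.

## 2 Smooth Convex Functions of an Assignment

Give each facility a *mass* $a_u\ge0$, with $\sum_ua_u\le1$. Let $\mathrm{dist}(M,M')$ be the total mass of the facilities that the assignments $M$ and $M'$ place differently.

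**Definition 1.** A function $F$ on assignments is *$\beta$-smooth* if for every $M$ we can compute, in polynomial time, $F(M)$ and a *gradient* $g\in\mathbb R^E$ such that for all $M'$,

$$0\le F(M')-F(M)-\big(g(M')-g(M)\big)\le\beta\,\mathrm{dist}(M,M')^2.\tag{1}$$

The gradient need not be bounded, so adding any affine function preserves smoothness.

### 2.1 The Matching Algorithm

Let $\beta\ge\epsilon$ and $\eta=\epsilon/(64\beta)$, and let $M^*$ minimize $F$. The algorithm maintains a graph $H$, initially with edge set $E$. To *fix* an edge is to delete all other edges that meet it.

1. Guess and fix the edges of $M^*$ at the facilities of mass greater than $\eta/12$.

2. If $H$ has no perfect matching, abandon this branch. Otherwise take the gradient at any perfect matching of $H$, and let $M$ be a perfect matching of $H$ that minimizes it.

3. Let $g$ be the gradient at $M$. Find a perfect matching $M'$ of $H$ that minimizes $g$. Linear programming duality gives reduced costs $\bar g\ge0$ on $H$, vanishing on $M'$, with $\bar g(L)=g(L)-g(M')$ for every perfect matching $L$ of $H$. Put $\Gamma=\bar g(M)$. If $\Gamma\le\epsilon$, output $M$ and stop.

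4. Divide the facilities on the cycles of $M\triangle M'$ into *pieces* of mass at most $\eta$, as follows. Cut each cycle of mass greater than $\eta$ into runs of consecutive facilities, all but at most one of mass greater than $\eta/2$. Collect the other cycles into groups, all but at most one of mass greater than $\eta/2$. Select the piece that maximizes the sum of $\bar g(u,Mu)$ over its facilities. If it is a group of cycles, switch $M$ to $M'$ on them and go to step 3.

5. Otherwise the piece is a run $u_1,\dots,u_j$ on a cycle $u_1,\dots,u_m$, where $j<m$ and $M'u_i=Mu_{i+1}$ cyclically. Obtain $M_0$ from $M$ by moving $u_i$ to $M'u_i$ for $i<j$, leaving $u_j$ and $x_0=Mu_1$ unmatched. Form a digraph with
   - an arc $u\to x$ of length $8\bar g(u,x)/\Gamma$ for each $ux\in H$;
   - an arc $x\to u$ of length $a_u$ for each $ux\in M_0$.

   Let $D$ denote distance from $u_j$. If $D(x_0)\le\eta$, augment $M_0$ along a simple shortest path to $x_0$, call the result $M$, and go to step 3.

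6. Otherwise guess a ball $B=\{z:D(z)\le\theta\}$ with $\theta\in[\eta/3,2\eta/3]$, and a matching of at most $54/\eta$ edges of $H$ that have exactly one end in $B$. Fix these edges, delete all other edges with exactly one end in $B$, and go to step 2.

**Theorem 2.** If $F$ is $\beta$-smooth and $\beta\ge\epsilon$, the algorithm finds an assignment $M$ with $F(M)\le F(M^*)+\epsilon$ in time $n^{O(\beta^2/\epsilon^2)}$.

As long as $M^*\subseteq H$, the left inequality in (1) gives

$$0\le F(M)-F(M^*)\le\Gamma-\bar g(M^*).\tag{2}$$

We first examine step 6.

**Lemma 3.** Suppose that $D(x_0)>\eta$.

1. For every $\theta\in[\eta/3,2\eta/3]$, the cycle $u_1,\dots,u_m$ has mass at least $\eta/4$ inside $B$ and at least $\eta/4$ outside $B$.
2. If $M^*\subseteq H$, then for some such $\theta$, at most $54/\eta$ edges of $M^*$ have exactly one end in $B$.

*Proof:* The arcs $u\to M'u$ have length zero. Hence $D(u_i)\le D(u_{i-1})+a_{u_i}$ for $j<i\le m$, while $D(u_j)=0$ and $D(u_m)\ge D(x_0)>\eta$. By step 1, each facility on the cycle has mass at most $\eta/12$. So the longest initial segment of $u_j,\dots,u_m$ inside $B$ has mass at least $\theta-\eta/12$. The longest final segment outside $B$ has mass at least $\eta-\theta$. This proves the first assertion.

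For the second, direct $M^*$ from $U$ to $V$ and $M_0$ from $V$ to $U$. By (2), these arcs have total length at most $8+1$. For uniformly random $\theta$, an arc of length $l$ leaves $B$ with probability at most $3l/\eta$. Thus for some $\theta$ at most $27/\eta$ of them leave $B$. Add the arc $x_0\to u_j$, which does not leave $B$. Every vertex now has indegree and outdegree one, so as many arcs enter $B$ as leave it. □

*Proof of Theorem 2:* By Lemma 3, some sequence of guesses preserves $M^*\subseteq H$. By (2), the output on that branch has the required value. It remains to bound the length of every branch.

A cycle of mass $\mu>\eta$ yields at most $2\mu/\eta+1\le3\mu/\eta$ pieces. So there are at most $3/\eta+1\le4/\eta$ pieces altogether, and the selected one carries reduced cost at least $\Gamma\eta/4$. Switching it removes this cost. An augmentation in step 5 adds reduced cost at most $\Gamma\eta/8$ and moves additional mass at most $\eta$. By (1), each return from step 4 or 5 to step 3 therefore decreases $F$ by at least

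$$\Gamma\eta/8-4\beta\eta^2\ge\epsilon\eta/16.$$

The two inequalities in (1) show that step 2 starts within $\beta$ of the minimum of $F$ on $H$. Hence there are at most $16\beta/(\epsilon\eta)$ such returns in a row.

To count executions of step 6, maintain a partition of $U\cup V$, initially trivial, such that every edge of $H$ that is not fixed lies inside a part. Fixed edges are isolated in $H$, so the ball $B$ and the cycle of step 5 lie in a single part. Split this part along $B$. By Lemma 3, both new parts have mass at least $\eta/4$. Thus step 6 is executed at most $4/\eta$ times on any branch. Each execution, like step 1, has $n^{O(1/\eta)}$ choices. □

## 3 Objectives of Low Rank

We now put Theorem 2 in the form needed for both kinds of distances. Let $S$ be a symmetric matrix on $U$ of rank at most $r$, where $r\ge1$, with $\|S\|_{\rm op}\le2$. Each $e\in E$ is given two vectors $p_e,q_e$, and we put $\ell_e=\|p_e\|^2+\|q_e\|^2$. Let $A(\pi)$ and $B(\pi)$ be the matrices with rows $p_{u,\pi u}$ and $q_{u,\pi u}$.

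**Proposition 4.** Let $b$ be affine and nonnegative on all assignments, and let $f=b+\langle A,SB\rangle$. Let $K\ge1$ be given, and let $\pi^*$ be any assignment with $b(\pi^*)\le K$ and $\ell(\pi^*)\le K$. In time $n^{\mathrm{poly}(rK/\epsilon)}$ we can find $\pi$ with $f(\pi)\le f(\pi^*)+\epsilon$.

*Proof:* We achieve error $5\epsilon$, which suffices. Let $R=|S|^{1/2}$ and $R'=\mathrm{sign}(S)R$. Put $s^\pm=(RA\pm R'B)/2$, so that

$$\langle A,SB\rangle=\|s^+\|^2-\|s^-\|^2.$$

We have $s^\pm(\pi)=\sum_{e\in\pi}s^\pm_e$, where $s_e^\pm=(R_up_e^T\pm R'_uq_e^T)/2$ for $e=ux$, and $R_u,R'_u$ are columns. The masses $a_u=|S|_{uu}/(2r)$ sum to at most 1, and

$$\|s^\pm(\pi)\|^2\le\ell(\pi),\qquad\|s_e^\pm\|^2\le r\,a_u\ell_e.\tag{3}$$

First we remove the concave term, by Maurey's argument as in [8, Lemma 18]. Consider the random vector that equals $s^-_{u,\pi^*u}/a_u$ with probability $a_u$, and zero with the remaining probability. Its mean is $s^-(\pi^*)$, and its second moment is at most $rK$. So some average $\hat s$ of $\lceil rK/\epsilon\rceil$ samples satisfies $\|\hat s-s^-(\pi^*)\|^2\le\epsilon$, and then $\|\hat s\|\le2\sqrt K$. Guess the sampled edges, and put

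$$F_0=f+\|s^--\hat s\|^2+\frac\epsilon K\ell=b_0+\|s^+\|^2.$$

Here $b_0=b-2\langle s^-,\hat s\rangle+\|\hat s\|^2+\epsilon\ell/K$ is affine. We have $F_0\ge f$ and $F_0(\pi^*)\le f(\pi^*)+2\epsilon$. Also $b_0\ge\epsilon\ell/K-4\sqrt{K\ell}$. With $L=64K^3/\epsilon^2$, this gives

$$\ell(\pi)>L\quad\Longrightarrow\quad b_0(\pi)>32K.\tag{4}$$

Next we make the convex term smooth. Let $T=9rL^3/\epsilon^2$, and call $e=ux$ *tame* if $\ell_e\le Ta_u$. Let $s(\pi)$ be the sum of $s_e^+$ over the tame edges of $\pi$, and put $F=b_0+\|s\|^2$. By (3), tame edges have $\|s_e^+\|\le a_u\sqrt{rT}$. With the usual gradient, the middle expression in (1) equals $\|s(M')-s(M)\|^2$. Hence $F$ is $4rT$-smooth.

The other edges have $\|s_e^+\|\le\ell_e\sqrt{r/T}$. So if $\ell(\pi)\le L$, then $\|s^+(\pi)-s(\pi)\|\le\epsilon/(3\sqrt L)$ and $\|s^+(\pi)\|\le\sqrt L$, whence $|F(\pi)-F_0(\pi)|\le\epsilon$.

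Theorem 2 now returns $\pi$ with $F(\pi)\le f(\pi^*)+4\epsilon$. Since $f(\pi^*)\le2K$, we get $b_0(\pi)\le F(\pi)\le6K$. By (4), $\ell(\pi)\le L$. Therefore $f(\pi)\le F_0(\pi)\le f(\pi^*)+5\epsilon$. □

## 4 Approximating $\ell_2^2$ Instances

Identify each location with its vector, and let $Z(\pi)$ be the matrix with rows $\sqrt{w_u}\,\pi u$. Then

$$\mathrm{cost}(\pi)=c(\pi)+\langle Z,(I-N)Z\rangle.$$

We need two known facts, and include their short proofs. The first is leverage score sampling [6], which takes the place of sampling a cluster to estimate its mean.

**Lemma 5.** Let $\Pi$ be an orthogonal projection of rank $k$ on $\mathbb R^U$, and let $Z$ have rows indexed by $U$. From $\Pi$ and a suitable list of $12k^2$ rows of $Z$, with their indices, one can compute $Y=\Pi Y$ with $\|Z-Y\|^2\le2\|(I-\Pi)Z\|^2$.

*Proof:* For $k=0$ take $Y=0$. Otherwise write $\Pi=\Phi\Phi^T$, where $\Phi$ has $k$ orthonormal columns and has rows $\phi_u$. Put $R=(I-\Pi)Z$. Draw $12k^2$ independent indices with probabilities $\mu_u=\|\phi_u\|^2/k$. Let $G$, $H$ and $J$ be the sample averages of $\phi_u\phi_u^T/\mu_u$, $\phi_uR_u^T/\mu_u$ and $\phi_uZ_u^T/\mu_u$.

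We have $\mathbb EG=I$ and $\mathbb EH=\Phi^TR=0$. By independence, $\mathbb E\|G-I\|^2\le1/12$ and $\mathbb E\|H\|^2\le\|R\|^2/12$. By Markov's inequality, some sample has $\|G-I\|\le1/2$ and $\|H\|\le\|R\|/2$. Take $Y=\Phi G^{-1}J=\Pi Z+\Phi G^{-1}H$. Then $\|Z-Y\|^2=\|R\|^2+\|G^{-1}H\|^2\le2\|R\|^2$. □

The second is due to Buhai, Hua, Steurer and Vári-Kakas [4].

**Lemma 6.** Let $\tau\ge0$ and $\sigma>\sqrt\tau$. If at most $r$ eigenvalues of $N$ exceed $\tau$, then at most $r/(\sigma^2-\tau)^2$ are below $-\sigma$.

*Proof:* Suppose that $m\ge1$ eigenvalues are below $-\sigma$. Let $C$ be $1/m$ times the projection on their eigenvectors, and put $C'_{uv}=C_{uv}^2/\sqrt{C_{uu}C_{vv}}$. Then $C'$ is positive semidefinite, has trace 1, and satisfies $\|C'\|\le\|C\|=1/\sqrt m$. The entries of $N$ are nonnegative, so Cauchy–Schwarz gives

$$\sigma^2\le\langle N,C\rangle^2\le\langle N,C'\rangle\sum_{u,v}N_{uv}\sqrt{C_{uu}C_{vv}}\le\langle N,C'\rangle\le\tau+\sqrt{r/m}.$$

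The last step uses $N\preceq\tau I+\Pi$ for a projection $\Pi$ of rank at most $r$. □

### 4.1 The $\ell_2^2$ Algorithm

1. Let $\Pi$ and $\Pi'$ project on the eigenvectors of $N$ with eigenvalues above $\tau$ and below $-\sigma$, respectively. Put
$$S=-(N+\sigma I)(\Pi+\Pi'),\qquad\tilde L=(1+\sigma)I+S,\qquad f=c+\langle Z,\tilde LZ\rangle.$$
2. Guess the facilities that Lemma 5 provides for $\Pi$ and $Z^*=Z(\pi^*)$, together with their optimal locations. Compute $Y$.
3. Apply Proposition 4 to $f$, with $p_{ux}=q_{ux}=\sqrt{w_u}\,x-Y_u$ and $K=5$.

**Theorem 7.** Let $0\le\sigma\le1$ and $0\le\tau<1$. On $\ell_2^2$ instances in which at most $r$ eigenvalues of $N$ lie outside $[-\sigma,\tau]$, the algorithm achieves the ratio $(1+\epsilon)(1+\sigma)/(1-\tau)$ in time $n^{\mathrm{poly}(r/\epsilon)}$.

*Proof:* Let $\alpha=(1+\sigma)/(1-\tau)$, and assume $\alpha\,\mathrm{OPT}\le1$. The matrix $\tilde L$ agrees with $I-N$ on the exceptional eigenvectors and equals $1+\sigma$ on the others. Hence

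$$I-N\preceq\tilde L\preceq\alpha(I-N),\qquad I-\Pi\preceq\tilde L.$$

It follows that $f\ge\mathrm{cost}$ and $\|(I-\Pi)Z^*\|^2\le f(\pi^*)\le\alpha\,\mathrm{OPT}\le1$. By Lemma 5, $\|Z^*-Y\|^2\le2$, so $\ell(\pi^*)\le4$.

We check the remaining hypotheses of Proposition 4. The matrix $S$ has rank at most $r$ and operator norm at most 2. Put $b=f-\langle Z-Y,S(Z-Y)\rangle$. This is affine, because $\langle Z,SZ\rangle$ cancels and $\|Z\|^2$ is a sum over the edges of $\pi$. Since $\Pi'Y=0$,

$$b=c+\big\langle Z,((1+\sigma)I+S\Pi)Z\big\rangle+\big\langle Z-Y,(-S\Pi)(Z-Y)\big\rangle.$$

Both matrices here are positive semidefinite, so $b\ge0$. Finally, $b(\pi^*)\le1+2\cdot2=5$. The output therefore has $\mathrm{cost}(\pi)\le f(\pi)\le\alpha\,\mathrm{OPT}+\epsilon$. □

**Corollary 8.** On $\ell_2^2$ instances we can achieve:

1. the ratio $(1+\epsilon)/(1-\sqrt\tau)$ in time $n^{\mathrm{poly}(r/\epsilon)}$, if at most $r$ eigenvalues of $N$ exceed $\tau\in[0,1)$;
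2. the ratio $1+\epsilon$ in time $n^{(\rho_t/\epsilon)^{O(t)}}$, for any integer $t\ge1$.

*Proof:* For the first claim take $\sigma=\min\{1,\sqrt\tau+\epsilon\}$. By Lemma 6, at most $r/\epsilon^4$ eigenvalues lie below $-\sigma$. For the second take $\sigma=\tau=\epsilon$, and note that at most $\rho_t/\epsilon^{2t}$ eigenvalues lie outside $[-\epsilon,\epsilon]$. In both cases apply Theorem 7 and rescale $\epsilon$. □

**Fact 9.** If $W$ has rank $k$, then $\rho_1\le k$. If its entries are at most 1 and all $w_u\ge\gamma n$, then $\rho_1\le1/\gamma$. If $W$ is a metric, then $\rho_1\le2$.

*Proof:* The first bound follows from $\|N\|_{\rm op}\le1$. For the others, use $\rho_1=\sum_{u,v}W_{uv}^2/(w_uw_v)$, together with $W_{uv}/w_v\le1/(\gamma n)$ in one case and $W_{uv}\le(w_u+w_v)/n$ in the other. □

## 5 Approximating Metric Instances

In this section $\delta$ is any metric, with zero distances allowed. Fix $t$ and write $\rho=\rho_t$. Put

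$$\delta_{uv}=\delta(\pi^*u,\pi^*v),\qquad Q=\sum_{u,v}W_{uv}\delta_{uv}\le2\,\mathrm{OPT}.$$

We assume $tQ\le2$, which the scaling ensures in both applications below.

On the facilities of positive degree, let $P_{uv}=W_{uv}/w_u$. Then $w_u(P^j)_{uv}=\sqrt{w_uw_v}\,(N^j)_{uv}$. Since $w$ is stationary for $P$, the triangle inequality gives

$$\sum_{u,v}w_u(P^j)_{uv}\delta_{uv}\le jQ.\tag{5}$$

The next lemma locates all facilities roughly, using few guesses. Put $K_0=1536\rho^2$.

**Lemma 10.** We can list $n^{O(\rho^2)}$ maps $\gamma:U\to V$, each with at most $16\rho^2$ values, such that one of them satisfies $\sum_uw_u\delta(\pi^*u,\gamma_u)\le K_0$.

*Proof:* Facilities of degree zero may take any value already in use, so we ignore them. Let $\bar P=P^{2t}$, $\mu_u=(N^{2t})_{uu}>0$ and $h_u=\sqrt{\mu_u/w_u}$. Then $\sum_u\mu_u=\rho$. As $N^{2t}$ is positive semidefinite,

$$\bar P_{uv}\le\sqrt{\mu_u\mu_vw_v/w_u}=\mu_vh_u/h_v.$$

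Call a step $(u,v)$ *steep* if $h_u>2\rho h_v$. By reversibility, for each $v$,

$$\sum_{u:\,(u,v)\text{ steep}}w_u\bar P_{uv}=w_v\sum_{u:\,(u,v)\text{ steep}}\bar P_{vu}\le w_v\sum_u\frac{\mu_u}{2\rho}=\frac{w_v}2.\tag{6}$$

We define probability distributions $R_u$ on facilities, in increasing order of $h_u$.

- If a $\bar P$-step from $u$ is non-steep with probability at least $1/4$, let $R_u$ be the law of its endpoint, conditioned on the step being non-steep.
- Otherwise let $R_u$ be the average of $R_v$ over the endpoint $v$, conditioned on the step being steep.

These distributions depend only on $W$ and $t$. By induction $R_{uv}\le8\rho\mu_v$. So with $\kappa=8\rho^2$ we have $\sum_v\max_uR_{uv}\le\kappa$.

Let $D_u=\sum_vR_{uv}\delta_{uv}$. In both cases of the definition,

$$D_u\le4\sum_v\bar P_{uv}\delta_{uv}+\frac43\sum_{v:\,(u,v)\text{ steep}}\bar P_{uv}D_v.$$

Multiply by $w_u$ and sum. By (5) and (6), $\sum w_uD_u\le8tQ+\frac23\sum w_uD_u$. Hence $\sum w_uD_u\le24tQ\le48$.

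We finish by filtering, in the manner of [17]. Say that $u$ and $v$ *overlap* if $\sum_z\min\{R_{uz},R_{vz}\}\ge1/(2\kappa)$. In that case the triangle inequality gives $\delta_{uv}\le2\kappa(D_u+D_v)$. Scan the facilities in increasing order of $D_u$, and make a facility a *leader* if it overlaps no earlier leader. Any $m$ leaders $u_1,\dots,u_m$ satisfy

$$\kappa\ge\sum_z\max_iR_{u_iz}\ge m-\binom m2\frac1{2\kappa}.$$

This fails for $m=\lceil2\kappa\rceil$, so there are fewer than $2\kappa$ leaders.

Let $\gamma_u$ be the optimal location of the first leader that overlaps $u$. That leader is scanned no later than $u$, so $\delta(\pi^*u,\gamma_u)\le4\kappa D_u$. Summing gives the bound $192\kappa=K_0$. The map $\gamma$ is determined by the ordered list of leaders and their locations, which we enumerate. □

Fix such a map, and call its values *anchors*. A *hub set* is a set $X\subseteq V$ that contains the anchors. Let $\bar x$ be a nearest hub to $x$, with $\bar x=x$ for $x\in X$. The following argument adapts the random landmarks of Thorup and Zwick [23].

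**Lemma 11.** Some hub set of size $\mathrm{poly}(\rho/\epsilon)$ satisfies $\sum_uw_u\bar d_u\le tQ+\epsilon$, where $\bar d_u$ is the distance from $\pi^*u$ to a nearest hub.

*Proof:* Let $l_u=w_u\delta(\pi^*u,\gamma_u)$, so that $w_u\bar d_u\le l_u$. If all $l_u$ vanish, the anchors suffice. Otherwise draw $m=\lceil\rho K_0^2/\epsilon^2\rceil$ independent facilities with probabilities proportional to $l_u$, and add their optimal locations to the anchors.

Call $(u,v)$ *close* if $\delta_{uv}<\bar d_u$. For fixed $u$, a further independent sample $v$ makes $(u,v)$ close only if it is strictly nearer to $u$ than all $m$ samples. This has probability at most $1/(m+1)$. So for some outcome, $\sum_{\text{close}}l_ul_v\le K_0^2/m$.

Pairs that are not close have $\bar d_u\le\delta_{uv}$. All pairs have $\bar d_u\le\delta_{uv}+\min\{\bar d_u,\bar d_v\}$. Sum these bounds with weights $w_u(P^t)_{uv}$. By (5), Cauchy–Schwarz and $\|N^t\|^2=\rho$,

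$$\sum_uw_u\bar d_u\le tQ+\sum_{\text{close}}(N^t)_{uv}\sqrt{l_ul_v}\le tQ+\sqrt{\rho K_0^2/m}\le tQ+\epsilon.\qquad\square$$

From here on $e=ux$ and $e'=vy$ denote edges, and $d_e=\delta(x,\gamma_u)$.

**Definition 12.** A function $h$ on $E\times E$ is *$C$-factorable* if we can compute vectors with $h(e,e')=\langle p'_e,q'_{e'}\rangle$ and $\|p'_e\|^2,\|q'_e\|^2\le Cd_e$.

A sum of factorable functions is factorable, with the sum of the constants.

**Lemma 13.** Let $h$ be $C$-factorable, where $C\ge1$. Let $b\ge-(K_0+1)$ be affine, and put

$$f(\pi)=b(\pi)+\frac12\sum_{e,e'\in\pi}W_{uv}h(e,e').$$

If $f(\pi^*)\le2$, we can find $\pi$ with $f(\pi)\le f(\pi^*)+2\epsilon$ in time $n^{(C\rho/\epsilon)^{O(t)}}$.

*Proof:* Use the notation of Section 3, with $p_e=\sqrt{w_u/2}\,p'_e$ and $q_e=\sqrt{w_u/2}\,q'_e$. Then $f=b+\langle A,NB\rangle$ and $\ell(\pi^*)\le CK_0$. In particular $b(\pi^*)\le2+CK_0/2$.

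Let $S$ be the part of $N$ with eigenvalues of absolute value above $\theta=\epsilon/(CK_0)$. Its rank is at most $\rho/\theta^{2t}$, and $|\langle A,(N-S)B\rangle|\le\theta\ell/2$. So $f'=b+\theta\ell/2+\langle A,SB\rangle$ satisfies $f'\ge f$ and $f'(\pi^*)\le f(\pi^*)+\epsilon$. Apply Proposition 4 to $f'+K_0+1$, with $K=2CK_0$. □

Extend functions on $V\times V$ bilinearly to formal differences of locations. By the triangle inequality,

$$|\delta(x-x',y-y')|\le2\min\{\delta(x,x'),\delta(y,y')\}\le2\sqrt{\delta(x,x')\,\delta(y,y')}.\tag{7}$$

**Lemma 14.** For a hub set $X$, the functions $\delta(\bar x-\gamma_u,y-\gamma_v)$ and $\delta(x-\bar x,\bar y-\gamma_v)$ are $4|X|^2$-factorable.

*Proof:* Use one coordinate for each ordered pair $(z,z')$ of hubs at positive distance. For the first function, let $p'_e$ have the single entry $\sqrt{\delta(\bar x,\gamma_u)}\le\sqrt{2d_e}$, in coordinate $(\bar x,\gamma_u)$. If this distance is zero, let $p'_e=0$. Let $q'_{e'}$ have the entries $\delta(z-z',y-\gamma_v)/\sqrt{\delta(z,z')}$. By (7), each has absolute value at most $2\sqrt{d_{e'}}$. For the second function exchange the roles of $e$ and $e'$, and use $\delta(x,\bar x)\le d_e$. □

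To apply these lemmas, let $\tilde\delta\ge0$ be any function on $V\times V$ that agrees with $\delta$ on pairs of anchors. We expand

$$\tilde\delta(x,y)=\big[\tilde\delta(x,\gamma_v)+\tilde\delta(\gamma_u,y)-\delta(\gamma_u,\gamma_v)\big]+\tilde\delta(x-\gamma_u,y-\gamma_v).\tag{8}$$

In the cost computed with $\tilde\delta$, the brackets and the placement costs together form an affine function $b$. It satisfies the hypothesis of Lemma 13, since

$$b\ge-\frac12\sum_{u,v}W_{uv}\delta(\gamma_u,\gamma_v)\ge-(K_0+Q/2)\ge-(K_0+1).$$

### 5.1 The Metric Algorithm

1. Guess the anchors of Lemma 10 and the hub set of Lemma 11.
2. Put $\tilde\delta(x,y)=\delta(x,\bar x)+\delta(\bar x,y)$, and let $f$ be the cost computed with $\tilde\delta$.
3. Apply Lemma 13 to $f$.

**Theorem 15.** For every integer $t\ge1$, the algorithm achieves the ratio $(1+\epsilon)(2t+1)$ on metric instances, in time $n^{(\rho_t/\epsilon)^{O(t)}}$.

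*Proof:* Assume $(2t+1)\mathrm{OPT}\le1$. We have $\delta(x,y)\le\tilde\delta(x,y)\le\delta(x,y)+2\delta(x,\bar x)$. Hence $f\ge\mathrm{cost}$, and by Lemma 11,

$$f(\pi^*)\le\mathrm{OPT}+\sum_uw_u\bar d_u\le(2t+1)\mathrm{OPT}+\epsilon.$$

The last term of (8) equals $\delta(\bar x-\gamma_u,y-\gamma_v)$, which is $\mathrm{poly}(\rho/\epsilon)$-factorable by Lemma 14. So Lemma 13 returns an assignment of cost at most $(2t+1)\mathrm{OPT}+3\epsilon$. □

### 5.2 A PTAS when Few Degrees Are Small

By Theorem 18 below, bounded $\rho_1$ alone does not give a PTAS for metrics under ETH. The flow matrix of $k$-clustering has a second property, namely $\sum_u1/w_u=k$, and this is enough.

**Theorem 16.** Suppose that $W$ has entries in $[0,1]$, rank at most $k$, and positive degrees with $\sum_u1/w_u\le k$. Then metric instances can be approximated within $1+\epsilon$ in time $n^{\mathrm{poly}(k/\epsilon)}$.

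*Proof:* Take $t=1$ and assume $\mathrm{OPT}\le1$. By Fact 9, $\rho\le k$. Guess the anchors and use them as the hub set. With $\tilde\delta=\delta$, the last term of (8) is

$$\delta(x-\bar x,y-\bar y)+\delta(\bar x-\gamma_u,y-\gamma_v)+\delta(x-\bar x,\bar y-\gamma_v).$$

Lemma 14 covers the second and third summands. For the first, put $\omega_x=\sqrt{\delta(x,\bar x)}$. Since $\pi^*$ occupies every location, Cauchy–Schwarz gives

$$\sum_x\omega_x\le\sum_u\sqrt{\delta(\pi^*u,\gamma_u)}\le\sqrt{kK_0}=:\Omega.$$

Let $G_{xy}=\delta(x-\bar x,y-\bar y)/\sqrt{\omega_x\omega_y}$. By (7), the columns of $G$ satisfy $\|G_x\|^2\le4\Omega\omega_x$. Let $G'$ be the part of $G$ with eigenvalues of absolute value above $\xi=\epsilon/(k\Omega)$, and let $J$ be the pseudoinverse of $G'$. Then $G'=GJG$, so

$$\sqrt{\omega_x\omega_y}\,G'_{xy}=\big\langle\sqrt{\omega_x}\,G_x,\ \sqrt{\omega_y}\,JG_y\big\rangle.$$

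This function is $(4\Omega/\xi^2)$-factorable, as $\omega_x^2\le d_e$. Substitute it for the first summand, and call the resulting objective $f$.

For any $\pi$, the matrix with entries $W_{uv}\sqrt{\omega_{\pi u}\omega_{\pi v}}$ has rank at most $k$ and Frobenius norm at most $\Omega$. Its trace norm is therefore at most $\sqrt k\,\Omega$. Since $\|G-G'\|_{\rm op}\le\xi$, we get $|f(\pi)-\mathrm{cost}(\pi)|\le\epsilon$. Lemma 13 completes the proof. □

## 6 Lower Bounds

**Theorem 17.** Fix $\tau\in(0,1)$ and assume the Unique Games Conjecture. It is NP-hard to achieve any constant ratio below $1/(1-\tau)$ on $\ell_2^2$ instances in which all but one of the eigenvalues of $N$ lie in $[0,\tau]$.

*Proof:* By [14], the conjecture implies that for every $\eta>0$ there is a $q$ for which the following problem is NP-hard. Given a distribution on equations $x_u-x_v=j \pmod q$ with $u\ne v$, distinguish whether some labeling satisfies weight at least $1-\eta$, or none satisfies more than $\eta$. We may assume that the distribution is invariant under reversing equations.

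Consider the semidefinite program with vectors $z_{u,i}$, $i\in\mathbb Z_q$, that are orthonormal for each $u$, and such that $\langle z_{u,i},z_{v,i'}\rangle$ depends only on $u$, $v$ and $i-i'$. It minimizes $\mathbb E\|z_{u,j}-z_{v,0}\|^2$ over a random equation. In the first case the standard basis vectors $z_{u,i}=\mathbf e_{i-x_u}$ give value at most $2\eta$. So in polynomial time we either recognize the second case or find a solution of value at most $3\eta$. Replace the instance and this solution by $\lceil1/\eta\rceil$ disjoint copies of equal weight, in mutually orthogonal subspaces.

The locations are the vectors $z_{u,i}$. Each variable $u$ is a facility, allowed only on its own $q$ vectors. Unrestricted facilities with no flow fill the other locations. Let $\mu$ be the law of $u$ in a random equation, and $\mu^v$ its law given $v$. Put

$$W=(1-\tau)\mu\mu^T+\tau\sum_v\mu_v\,\mu^v(\mu^v)^T.$$

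The degrees are $\mu_u$. The matrix $N$ is the sum of a positive semidefinite matrix of rank one and a matrix with spectrum in $[0,\tau]$, so it has the required eigenvalues.

An assignment determines a labeling $x$, and its cost is

$$1-(1-\tau)\|\mathbb E\,z_{u,x_u}\|^2-\tau\Psi,\qquad\Psi=\mathbb E_v\big\|\mathbb E[z_{u,x_u}\mid v]\big\|^2.$$

The orthogonal copies ensure $\|\mathbb E\,z_{u,x_u}\|^2\le\eta$. Let $\nu_v$ be the law of $x_u-j$ given $v$. Since $\mathbb E\|z_{u,x_u}-z_{v,x_u-j}\|^2\le3\eta$, the numbers $\sqrt\Psi$ and $(\mathbb E_v\|\nu_v\|_2^2)^{1/2}$ differ by at most $\sqrt{3\eta}$.

In the first case a good labeling has $\mathbb E_v\|\nu_v\|_2^2\ge(1-\eta)^2$, so its cost is at most $1-\tau+O(\sqrt\eta)$. In the second case take any labeling, and independently relabel each $v$, with probability $1/2$, by a most likely value of $\nu_v$. The expected satisfied weight is at least $\frac14\mathbb E_v\max_i\nu_v(i)$. Hence $\mathbb E_v\|\nu_v\|_2^2\le4\eta$, and every assignment costs at least $1-O(\eta)$. Taking $\eta$ small proves the theorem. □

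**Theorem 18.** Under ETH, no polynomial time algorithm achieves a constant ratio below 3 on metric instances in which $W$ has rank 2 and $\rho_1=2$.

*Proof:* Manurangsi [18] proved that under ETH, for every fixed $\eta>0$, no polynomial time algorithm, given a graph and $k$, distinguishes whether the graph has a $k$-clique or every $k$ vertices span at most $\eta\binom k2$ edges. We may assume $k\ge1/\eta$, since smaller $k$ can be handled by enumeration.

The locations are two copies of the vertex set. Distinct locations in the same copy are at distance 2. Locations in different copies are at distance 1 if their vertices are equal or adjacent, and at distance 3 otherwise. This is a metric.

Take $k$ facilities allowed only in the first copy and $k$ allowed only in the second, with unit flow between each facility of one set and each facility of the other. Add unrestricted facilities with no flow. The nonzero eigenvalues of $N$ are $1$ and $-1$.

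A clique gives cost $k^2$. In the other case, the two sets occupy between $k$ and $2k$ distinct vertices, which by averaging span at most $2\eta k^2$ edges. So at most $4\eta k^2+k$ of the $k^2$ pairs are at distance 1, and the cost is at least $(3-10\eta)k^2$. □
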